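\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\usepackage[ruled,algo2e]{algorithm2e}

\newtheorem{informal}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\fit}{\mathrm{fit}}

\title{The Price of Node Privacy for Block Graphons:\\ The Exact Exponent and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a graphon from one graph with $n$ vertices and density $\rho$, under pure $\eps$-node differential privacy. Borgs, Chayes, Smith and Zadik bounded the squared error of a private fit with $k$ equal blocks. Their bound charges $k^2\log n/(n\eps)$ for privacy, and they asked whether this term is needed. We show that for every fixed $k\ge3$ the minimax rate over bounded graphons with $k$ equal blocks is, up to a constant factor,
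\[
\min\Big\{1,\ \frac1{\rho n}+\exp\Big(-\frac{2n\eps}{k(k+2)}\Big)\Big\}.
\]
The exponent remains exact when $k$ grows slowly, so privacy becomes free at the sharp threshold $n\eps=\frac12k(k+2)\log(\rho n)$. For arbitrary bounded graphons we prove an oracle inequality that loses only an absolute constant in the nonprivate terms, and whose privacy exponent has the optimal leading constant as $k\to\infty$. The main tool is a list-decoding bound for block models. It removes the factor of two in $\eps$ that the exponential mechanism and the general extension lemma lose.
\end{abstract}

\section{Introduction}

A block model summarizes a network by a small table of connection probabilities. Although the table names no one, publishing it can reveal who took part in the network and how they were connected. Node differential privacy rules this out: the published table must have nearly the same distribution after all the relationships of any one person are changed. In this paper we determine how much accuracy this guarantee costs when the blocks have equal weight.

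\paragraph{Graphons and Block Models}
A graphon is a bounded, symmetric, measurable function $W:[0,1]^2\to[0,\infty)$. For $\rho\|W\|_\infty\le1$, the random graph $G_n(\rho W)$ is obtained by drawing $\xi_1,\dots,\xi_n$ independently and uniformly from $[0,1]$, and joining each pair $i,j$ independently with probability $\rho W(\xi_i,\xi_j)$. A \emph{$k$-block graphon} is constant on the cells of the regular $k\times k$ grid. Rearranging $[0,1]$ does not change the law of the graph, so error is measured by
\[
\delta_2(W,W')=\inf_\varphi\|W(\varphi(\cdot),\varphi(\cdot))-W'\|_2,
\]
where the infimum is over measure-preserving bijections of $[0,1]$.

\paragraph{Node Privacy}
Two graphs on $[n]$ are \emph{adjacent} if they agree after the removal of one vertex.

\begin{definition}[\cite{DMNS,KNRS}]
An algorithm $\mathcal A$ is $\eps$-node-DP if $\Pr(\mathcal A(G)\in S)\le e^\eps\Pr(\mathcal A(G')\in S)$ for all adjacent $G,G'$ and all measurable $S$.
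\end{definition}

\paragraph{Earlier Work}
Nonprivate rates were found by Gao, Lu and Zhou~\cite{GLZ}, by Klopp, Tsybakov and Verzelen~\cite{KTV}, and by McMillan and Smith~\cite{MS}. Borgs, Chayes and Smith~\cite{BCS} gave the first node-private graphon estimator. Our starting point is its analysis by Borgs, Chayes, Smith and Zadik~\cite[Theorem 3.1]{BCSZ}. For bounded $W$, they bound the mean squared error by a constant times
\begin{equation}\label{eq:old}
(\text{agnostic error})^2+(\text{sampling error})^2+\frac kn+\frac{\log k}{\rho n}+\frac{k^2}{\rho n^2}+\frac{k^2\log n}{n\eps}+\frac1{n^2\rho^2\eps^2}.
\end{equation}
They leave the necessity of $k^2\log n/(n\eps)$ as an open problem. Chen, Ding, d'Orsi, Hua, Liu and Steurer~\cite{CDDHLS} obtained the same privacy term in time $n^{\mathrm{poly}(k)}$, and proved that small constant error requires $n\eps=\Omega(k^2)$. We know of no published improvement of this term. Sharper results are available for two neighboring problems, node-private estimation of the edge density~\cite{SU,CDHS} and of community labels~\cite{KZ,MKLZ}.

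\subsection{Contributions}

\paragraph{The Rate for $k$-Block Graphons}
Let $R_k$ be the minimax mean squared error of $\eps$-node-DP algorithms over $k$-block graphons with values in $[0,1]$.

\begin{informal}[Informal]
For $k\ge3$, $n\ge Ck^3$ and $\rho n\ge\log k$,
\[
\frac{\log k}{\rho n}+k^{-4}\exp\Big(-\frac{2n\eps}{k(k+2)}\Big)\ \lesssim\ R_k\ \lesssim\ \frac{\log k}{\rho n}+k^{O(\log k)}\exp\Big(-\frac{2n\eps}{k(k+2)}\Big).
\]
\end{informal}

The exponent has a simple explanation. Rewiring the $n/k$ vertices of one block changes $k$ parameters at will. An estimator with resolution $\delta$ must therefore give probability about $e^{-\eps n/k}$ to each of $\delta^{-k}$ wrong answers. Its risk is at least about $\delta^2+\delta^{-k}e^{-\eps n/k}$, and the best $\delta$ gives the stated term. Most of our work goes into showing that nothing more is lost.

\paragraph{An Oracle Inequality for All Bounded Graphons}

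\begin{informal}[Informal]
For $k\ge3$ and $\eps\le1$, the bound \eqref{eq:old} can be replaced by
\[
(\text{agnostic error})^2+(\text{sampling error})^2+\frac{\log k}{\rho n}+\min\Big\{k^{O(\log k)}e^{-(2-o_k(1))n\eps/k^2},\ e^{-c\sqrt{n\eps}/k}\Big\}.
\]
The sampling error can be omitted when $n\ge Ck^3$.
\end{informal}

The last term is $O(k^2/(n\eps))$ for all values of the parameters, and it decays faster than every power of $n\eps/k^2$.

\paragraph{Techniques}
We score a candidate matrix by the number of vertices that must be deleted before it fits the graph. This follows the inverse sensitivity mechanism~\cite{AD} and the reductions from privacy to robustness~\cite{HKMN,AUZ}. Two obstacles remain.

First, the exponential mechanism~\cite{MT} and the extension lemma of~\cite{BCSZ} spend half of $\eps$ on a normalizing constant, which here would halve the exponent. We prove that, on \emph{every} graph, the matrices that fit after slightly fewer than $m+1$ blocks' worth of deletions have only $m$ free rows, up to a short list. We combine this with a noisy distance test in the style of propose-test-release~\cite{DL}. The resulting mechanism has a normalizing constant that is almost independent of the graph.

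Second, this mechanism inflates the nonprivate error by a power of $k$. We remove that factor by repairing geometrically fewer rows in each of $O(\log k)$ rounds. The rounds test their candidates against one sequential predictor, so the sum of their statistical errors is bounded by the error of a single fit.

\paragraph{What Remains Open}
Our algorithms, like that of~\cite{BCSZ}, are computationally inefficient. The prefactors $k^{-4}$ and $k^{O(\log k)}$ do not match, so the exponent is determined only when $n\eps\gg k^2\log^2k$. We do not treat $k\le2$ or blocks of unequal weight.

\section{Notation and Preliminaries}

The letters $C,c$ denote positive absolute constants that may change from line to line. Throughout, $k\ge3$ and
\[
N=\frac nk,\qquad x=\frac{n\eps}{k^2},\qquad \Delta=\exp\Big(-\frac{2n\eps}{k(k+2)}\Big).
\]

\paragraph{Matrices and Labelings}
We identify a symmetric matrix with its block graphon. We write $\|M\|$ for the root mean square of the entries of $M$, and $\|M\|_\infty$ for their largest absolute value. If $B$ is $k\times k$ and $z:[m]\to[k]$ is a labeling, then $(B_z)_{ij}=B_{z(i)z(j)}$. The letter $\pi$ denotes a permutation of $[k]$. An \emph{equipartition} is a labeling whose class sizes differ by at most one. Let $\B$ be the set of symmetric $k\times k$ matrices with entries in $\{0,1/n,\dots,1\}$. For an $n\times n$ matrix $M$ and $U\subseteq S\subseteq[n]$, put
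\[
\|M\|_{U,S}^2=\frac1{n^2}\sum_{(i,j)\in S^2\setminus U^2,\ i\ne j}M_{ij}^2,\qquad \|M\|_S=\|M\|_{\emptyset,S}.
\]

\paragraph{Agnostic and Sampling Errors}
The agnostic error $\eps_k^{(O)}(W)$ is the $\delta_2$ distance from $W$ to the set of $k$-block graphons. The sampling error is $\eps_n(W)=\delta_2(H,W)$, where $H_{ij}=W(\xi_i,\xi_j)$ for $i\neq j$ and $H_{ii}=0$. The version in~\cite{BCSZ} minimizes only over permutations of the vertices, which can only increase it.

\section{Private Graphon Estimation}\label{sec:main}

\paragraph{Model}
We observe $G\sim G_n(\rho W)$, with adjacency matrix $A$, where $0\le W\le\Lambda$ and $\mu:=\rho\Lambda\le1$. The algorithm knows $k$ and $\Lambda$. It also knows $\rho$, except in Corollary~\ref{cor:rho}. Given the $\xi_i$, the edges are independent with probabilities $\mu P_{ij}$, where $P=H/\Lambda$ has entries in $[0,1]$. The algorithm estimates $W/\Lambda$, and we multiply its output by $\Lambda$.

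\subsection{Main Algorithm}

\paragraph{Notation for Algorithm 1}
For $U\subseteq S\subseteq[n]$, list in lexicographic order the unordered pairs of $S$ that are not contained in $U$. For such a pair $e$, let $\hat P^{U,S}_e$ be the average of $M_e$ over all $M=B_z$ with $B\in\B$ and $z:[n]\to[k]$, under weights proportional to
\begin{equation}\label{eq:weights}
\exp\Big(-\frac18\sum_{e'}\big(\mu M_{e'}^2-2A_{e'}M_{e'}\big)\Big).
\end{equation}
Here $e'$ runs over the pairs inside $U$ and the listed pairs before $e$. This is the exponentially weighted forecaster~\cite{CL}. It depends only on the induced graph $G[S]$.

Fix a parameter $\theta$. Call $z:[n]\to[k]$ \emph{balanced} if $\big||z^{-1}(I)|-|I|N\big|\le\theta N$ for all $I\subseteq[k]$. For symmetric $B\in[0,1]^{k\times k}$ and $X\subseteq[n]$, define
\[
\fit(B,X)=\min_{z\text{ balanced}}\ \max_{S\subseteq X^c}\|B_z-\hat P^{\emptyset,S}\|_S .
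\]
For this or any other loss $\ell(B,X)$, and a number $t$, we write $\ell(B,t)=\min_{|X|\le t}\ell(B,X)$. We say that $G$ is \emph{$\tau$-regular for $(B,z)$} if $z$ is balanced and
\begin{equation}\label{eq:regular}
\sum_{l=1}^m\|B_z-\hat P^{S_{l-1},S_l}\|_{S_{l-1},S_l}^2\le\tau^2
\end{equation}
for every chain $\emptyset=S_0\subseteq\dots\subseteq S_m=[n]$ with $m\le k^2$. This implies $\fit(B,\emptyset)\le\tau$.

In the next two propositions, and in Sections \ref{sec:aux}--\ref{sec:refine} and Lemma~\ref{lem:alg}, we assume
\[
0<\eps\le1,\qquad k^2/n\le\theta\le10^{-3},\qquad r,\tau\ge n^{-1/2}.
\]
In particular, equipartitions are balanced. The graph is fixed in both propositions, so the only randomness is that of the algorithm.

\begin{proposition}[Localization]\label{prop:loc}
There is an absolute constant $C_*$ with the following property. Suppose $\theta x\ge200$, and put $\bar r=r+e^{3\theta x}\sqrt\Delta$. There is an $\eps$-node-DP algorithm \textsc{Localize}, with symmetric output $Y\in[0,1]^{k\times k}$, such that whenever $B^1\in\B$ and $\fit(B^1,\theta N)\le r$, the distance $d=\min_\pi\|Y-B^1_\pi\|_\infty$ satisfies
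\[
\E\big[d^2\,\one\{d>k^{C_*}\bar r\}\big]\le C\bar r^2 .
\]
\end{proposition}

\begin{proposition}[Refinement]\label{prop:ref}
Let $\Sigma\subset[0,1]$ be finite and nonempty, let $\zeta>0$, and let $t\in[N/40,n]$ be an integer. Let $J$ be the least positive integer with $2^{12J}t\ge n$. Suppose that
\[
x\ge CJ\log|\Sigma|\qquad\text{and}\qquad \eps t\ge Ck\log^2k .
\]
There is an $\eps$-node-DP algorithm \textsc{Refine}$(\Sigma,\zeta,t)$ with the following guarantee. Let $G$ be $\tau$-regular for $(B^*,z^*)$, where $B^*$ has entries in $\Sigma$, and put $\tau_1^2=\tau^2+J\zeta^2+\frac tn\one\{t>N/20\}$. Then the output $\tilde B$ satisfies $\delta_2(\tilde B,B^*)\le C\tau_1$, except with probability $(\tau_1/\zeta)e^{-c\eps t}$.
\end{proposition}

\begin{algorithm2e}[ht]
\caption{Localize, then refine}
\KwIn{$G$, $k$, $\eps$, $\mu$, a balance parameter $\theta$ and a tolerance $r$.}
Set $\eps_2=C_1k^2\log^2k/n$ for a large constant $C_1$, and set $K=k^{C_*}$\;
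Run \textsc{Localize} with budget $\eps-\eps_2$. Let $Y$ be its output and $\bar r$ its radius\;
Let $\Sigma$ consist of the multiples of $\bar r$ in $[0,1]$ that are within $(K+1)\bar r$ of an entry of $Y$\;
Run \textsc{Refine}$(\Sigma,\bar r/k,\lfloor N/20\rfloor)$ with budget $\eps_2$ to get $\tilde B$\;
\Return $\tilde B$ if $\delta_2(\tilde B,Y)\le2K\bar r$, and $Y$ otherwise\;
\end{algorithm2e}

\paragraph{Main Result}
A private choice of $r$ leads to the following oracle inequality.

\begin{theorem}\label{thm:oracle}
Let $3\le k\le n$ and $0<\eps\le1$. There is an $\eps$-node-DP algorithm whose output is a $k$-block graphon $\hat B$ with values in $[0,\Lambda]$, such that for every graphon $W\le\Lambda$,
\[
\E\,\delta_2(\hat B,W)^2\le C\Big(\eps_k^{(O)}(W)^2+\one\{n<Ck^3\}\,\E\,\eps_n(W)^2+\frac{\Lambda\log k}{\rho n}+\Lambda^2\psi\Big),
\]
where
\[
\psi=\min\Big\{k^{C\log k}\exp\Big(-\frac{2n\eps}{k(k+C\sqrt k)}\Big),\ \exp\Big(-\frac{c\sqrt{n\eps}}k\Big)\Big\}.
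\]
\end{theorem}

In~\cite{BCSZ} the density is unknown and $\int W=1$. The theorem carries over to that setting.

\begin{coro}\label{cor:rho}
Suppose in addition that $\int W=1$, $\rho n\ge C$ and $\eps>\eps_0:=C\Lambda\log n/n$. An $\eps$-node-DP algorithm that does not know $\rho$ can output a matrix $Q$ such that $Q/\rho$ obeys the bound of Theorem~\ref{thm:oracle}, with $\eps-\eps_0$ in place of $\eps$. It can also output an estimate of $W$ itself, whose mean squared error is at most $C\Lambda^2$ times that bound.
\end{coro}

The hypothesis $\rho n\eps/\log n\to\infty$ of~\cite{BCSZ} implies $\eps_0=o(\eps)$.

\paragraph{The Minimax Rate}
As in~\cite{BCSZ}, let
\[
R_k(\rho,\eps,\Lambda,n)=\inf_{\mathcal A\ \eps\text{-node-DP}}\ \sup_{B\in[0,\Lambda]^{k\times k}\text{ symmetric}}\ \E_{G\sim G_n(\rho B)}\,\delta_2(\mathcal A(G),B)^2 .
\]
Here $r$ is known in advance, and Algorithm 1 attains the exact exponent.

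\begin{theorem}\label{thm:upper}
For $k\ge3$, $n\ge Ck^3$ and all $\eps>0$,
\[
R_k(\rho,\eps,\Lambda,n)\le C\min\Big\{\Lambda^2,\ \frac{\Lambda\log k}{\rho n}+\Lambda^2k^{C\log k}\exp\Big(-\frac{2n\eps}{k(k+2)}\Big)\Big\}.
\]
\end{theorem}

\paragraph{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
Under the same assumptions,
\[
R_k(\rho,\eps,\Lambda,n)\ge c\min\Big\{\Lambda^2,\ \frac{\Lambda\log k}{\rho n}+\Lambda^2k^{-4}\exp\Big(-\frac{2n\eps}{k(k+2)}\Big)\Big\}.
\]
Without the exponential term, the bound holds for all estimators, private or not.
\end{theorem}

For fixed $k$ the two theorems match up to a constant. They also give the following threshold by direct substitution.

\begin{coro}
Let $\mu n\to\infty$ and $\log^2k=o(\log(\mu n))$, and fix $\eta\in(0,\frac12)$. If $n\eps\ge(\frac12+\eta)k(k+2)\log(\mu n)$, then $R_k$ is eventually within an absolute constant of the nonprivate minimax risk. If $n\eps\le(\frac12-\eta)k(k+2)\log(\mu n)$, it exceeds that risk by a factor of at least $(\mu n)^{2\eta-o(1)}$.
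\end{coro}

The lower bound stated in \cite[Corollary 3.2]{BCSZ} contains a term $\sqrt{k/n}$. That term is taken from~\cite{KTV,MS}, where it is proved with blocks of slightly unequal weight. Theorem~\ref{thm:upper} shows that it does not hold for exactly equal weights. The lower bound $1/(n\eps)^2$ of \cite[Theorem 3.3]{BCSZ} is stated for unequal weights, so it is consistent with our results.

\section{Auxiliary Lemmata}\label{sec:aux}

\paragraph{Private Selection}
Call a loss $\ell(f,X)\in[0,1]$ \emph{hereditary} if it depends on $G$ only through $G[X^c]$, does not increase as $X$ grows, and vanishes at $X=[n]$. The loss $\fit$ is an example. For a hereditary loss,
\[
T(f,r)=\min\{|X|:\ell(f,X)\le r\}
\]
changes by at most one between adjacent graphs, since the rewired vertex can be added to $X$. The next lemma is a form of the shifted inverse mechanism of Fang, Dong and Yi~\cite{FDY}; see also~\cite{LRSS}.

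\begin{lemma}\label{lem:select}
Let $\ell$ be a hereditary loss on a finite set $\F$, let $t,\zeta>0$, and put $r^*=\max\{\zeta,2\min_f\ell(f,t)\}$. There is an $\eps$-node-DP algorithm that outputs $f\in\F$ and $r\in\{\zeta,2\zeta,4\zeta,\dots\}$ with $\ell(f,3t)\le r\le r^*$, except with probability $2|\F|(r^*/\zeta)e^{-\eps t/2}$.
\end{lemma}

\begin{proof}
For $i\ge0$, let
\[
q(f,i)=\max\Big\{T(f,2^i\zeta)-2t,\ 2t-\min_{f'}T(f',2^{i-1}\zeta)\Big\},
\]
with the second entry omitted when $i=0$. Sample $(f,i)$ with probability proportional to $2^{-i}e^{-\eps q(f,i)/2}$, and set $r=2^i\zeta$. This is private because $q$ has sensitivity one. If $q(f,i)<t$, both claimed inequalities hold. The least $i$ with $\min_fT(f,2^i\zeta)\le2t$ satisfies $2^i\zeta\le r^*$, and it has $q(f,i)\le0$ for some $f$. Comparison with this pair bounds the probability of $q\ge t$.
\end{proof}

\paragraph{Aligning Two Block Models}
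The first lemma adapts an argument of Pikhurko~\cite{Pik}; see also~\cite{MS}.

\begin{lemma}\label{lem:round}
Let $M$ be a symmetric $m\times m$ matrix and $B$ a symmetric $k\times k$ matrix, with $m\ge k$. Let $D\ge0$ be an $m\times k$ matrix with row sums $1$ and column sums $m/k$. Then some equipartition $z$ satisfies
\[
\|M-B_z\|^2\le\frac{16}{m^2}\sum_{i,j,a,b}D_{ia}D_{jb}(M_{ij}-B_{ab})^2 .
\]
In particular, some equipartition satisfies $\|M-B_z\|\le4\delta_2(M,B)$.
\end{lemma}

\begin{proof}
By integrality of bipartite flow polytopes, there is a random equipartition with $\Pr(z(i)=a)=D_{ia}$. Take independent copies $z,z',z''$, and write $(B_{z,z'})_{ij}=B_{z(i)z'(j)}$. The right side of the claim equals $16\,\E\|M-B_{z,z'}\|^2$. Class sizes differ by a factor of at most two, so $\|B_{z,z}-B_{z,z'}\|\le\sqrt2\|B_{z'',z}-B_{z'',z'}\|$. Hence
\[
\|M-B_z\|\le\|M-B_{z,z'}\|+\sqrt2\|M-B_{z'',z}\|+\sqrt2\|M-B_{z'',z'}\| .
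\]
Now use Minkowski's inequality and $1+2\sqrt2<4$. For the last claim, note that every measure-preserving bijection induces a matrix $D$ with the same cost.
\end{proof}

The second lemma says that deleting less than one block costs only a constant factor.

\begin{lemma}\label{lem:rigid}
For symmetric $B,B'\in[0,1]^{k\times k}$, balanced $z,z'$ and $S\subseteq[n]$,
\[
\min_\pi\|B-B'_\pi\|^2\le C\Big(\|B_z-B'_{z'}\|_S^2+\frac1n+\frac{|S^c|}n\one\{|S^c|>0.99N\}\Big).
\]
\end{lemma}

\begin{proof}
Suppose $|S^c|\le0.99N$, and put $O_{ab}=|\{i\in S:z(i)=a,\ z'(i)=b\}|/N$. For $I,I'\subseteq[k]$, the sum of $O$ over $I\times I'$ is at least $|I|+|I'|-k-0.992$. Since $|I|+|I'|-k$ is an integer, the sum of $125\,O$ over $I\times I'$ is at least $|I|+|I'|-k$. By the max-flow min-cut theorem there is a doubly stochastic $D\le125\,O$. Apply Lemma~\ref{lem:round} with $m=k$. The term $1/n$ accounts for the pairs $i=j$.

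If $|S^c|>0.99N$, apply the first case to $[n]$. The pairs that meet $S^c$ contribute at most $2|S^c|/n$.
\end{proof}

\paragraph{Random Graphs Are Regular}

\begin{lemma}\label{lem:regular}
Let the edges be independent with probabilities $\mu P_e$, where $P_e\in[0,1]$. Fix $B\in\B$ and a balanced $z$. With probability at least $1-2e^{-n}$, the graph is $\tau$-regular for $(B,z)$, where
\[
\tau^2=C\Big(\|P-B_z\|_{[n]}^2+\frac{\log k}{\mu n}\Big).
\]
\end{lemma}

\begin{proof}
Let $\mathcal M$ be the set of matrices averaged in \eqref{eq:weights}. Since $n\ge k^2$, we have $\log|\mathcal M|\le n\log k+k^2\log(n+1)\le4n\log k$. Put
\[
\lambda_e(M)=\tfrac18\big(\mu(M_e-P_e)^2-2(M_e-P_e)(A_e-\mu P_e)\big).
\]
The weights \eqref{eq:weights} are proportional to $\exp(-\sum_{e'}\lambda_{e'}(M))$. From $\E e^{u(A_e-\mu P_e)}\le e^{\mu u^2}$ for $|u|\le1$, we get
\begin{equation}\label{eq:mgf}
\E e^{-\lambda_e(M)}\le e^{-\mu(M_e-P_e)^2/16}\le1-\tfrac\mu{32}(M_e-P_e)^2,\qquad \E e^{\lambda_e(M)}\le e^{3\mu(M_e-P_e)^2/16}.
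\end{equation}

Fix a chain. It orders all pairs, and its predictions $\hat P_e$ come from a single run of the forecaster in that order. Let $Z_e=|\mathcal M|^{-1}\sum_M\exp(-\sum_{e'\le e}\lambda_{e'}(M))$. By \eqref{eq:mgf} and Jensen's inequality,
\[
Z_e\exp\Big(\frac\mu{32}\sum_{e'\le e}(\hat P_{e'}-P_{e'})^2\Big)
\]
is a supermartingale that starts at $1$. After padding to length $k^2$ there are at most $k^{2n}$ chains. The final value of $Z_e$ is at least $|\mathcal M|^{-1}\exp(-\sum_e\lambda_e(B_z))$. So by Markov's inequality, with probability at least $1-e^{-n}$ every chain satisfies
\[
\frac\mu{32}\sum_e(\hat P_e-P_e)^2\le6n\log k+n+\sum_e\lambda_e(B_z).
\]
By the second bound in \eqref{eq:mgf}, with probability at least $1-e^{-n}$ the last sum is at most $n+\frac{3\mu}{16}\sum_e(B_z-P)_e^2$. The triangle inequality now gives \eqref{eq:regular}.
\end{proof}

\section{Proof of Proposition \ref{prop:loc}}\label{sec:loc}

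\paragraph{Definitions and Notation}
Let $s=k^{C_0}\bar r$, where $C_0$ is a large absolute constant. No constant $C$ in this section depends on $C_0$. We take $C_*=17C_0+16$. If $s\ge1$, the output $Y=0$ suffices, so assume $s<1$. Write $b=\eps N=xk$ for the privacy budget of one block. Then $\sqrt\Delta=e^{-b/(k+2)}$, and $s<1$ gives
\begin{equation}\label{eq:blarge}
N\ge b\ge C_0k\log k .
\end{equation}
For $B\in\B$, define
\[
T_G(B)=\big(\min\{|X|:\fit(B,X)\le r\}-\lfloor\theta N\rfloor\big)_+,\qquad T_G=\min_BT_G(B).
\]
Both are integers and change by at most one between adjacent graphs.

On the space of symmetric real $k\times k$ matrices, consider the probability densities
\[
f_{B,\sigma}(Y)=\prod_{i\le j}\frac1{2\sigma}e^{-|Y_{ij}-B_{ij}|/\sigma},\qquad \varphi_{B,\sigma}=\frac1{k!}\sum_\pi f_{B_\pi,\sigma}.
\]
Let $\Phi_{G,u,\sigma}=\max\{\varphi_{B,\sigma}:T_G(B)\le u\}$, where an empty maximum is $0$.

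Suppose that $\fit(B,X)\le r$ and $\fit(B',X')\le r$, with labelings $z$ and $z'$. Comparing both matrices with $\hat P^{\emptyset,S}$ gives
\begin{equation}\label{eq:pair}
\|B_z-B'_{z'}\|_S\le2r\qquad\text{for }S=(X\cup X')^c .
\end{equation}
If $T_G(B)+T_G(B')\le0.98N$, we may take $|S^c|\le0.99N$, and Lemma~\ref{lem:rigid} gives $\min_\pi\|B-B'_\pi\|\le Cr$. Since $s\ge k^{C_0}r$,
\begin{equation}\label{eq:unique}
T_G(B)+T_G(B')\le0.98N\quad\Longrightarrow\quad\varphi_{B,\sigma}\le2\varphi_{B',\sigma}\ \text{ for all }\sigma\ge s .
\end{equation}

\paragraph{List Decoding}
Beyond the range of \eqref{eq:unique}, comparing two candidates adds up their deletions, which loses a factor of two. We instead look for many candidates whose surviving vertices overlap. The argument is in the spirit of dependent random choice~\cite{FS}.

\begin{lemma}\label{lem:overlap}
Let $\omega$ be a random element of a finite set, and let $l\le k$. Suppose that the sets $V_1(\omega),\dots,V_l(\omega)\subseteq[n]$ always have size at least $vn$, where $v>0$. Then for some $\omega_0$,
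\[
\Pr\big(|V_a(\omega)\cap V_a(\omega_0)|\ge(v/4k)^2n\ \text{ for all }a\big)\ge v^k/16 .
\]
\end{lemma}

\begin{proof}
Given $\omega$, draw $i_a\in V_a(\omega)$ uniformly and independently. Then draw a fresh $\omega'$ from the conditional law of $\omega$ given $\mathbf i=(i_1,\dots,i_l)$.

Fix $a$ and condition on the other coordinates of $\mathbf i$. Let $p$ be the conditional law of $\omega$, let $h_\omega\le1/(vn)$ be the uniform mass function on $V_a(\omega)$, and let $\bar h=\sum_\omega p(\omega)h_\omega$. The triple $(\omega,i_a,\omega')$ has mass function $p(\omega)p(\omega')h_\omega(i)h_{\omega'}(i)/\bar h(i)$. The event $\bar h(i_a)<1/(4kn)$ has probability at most $1/(4k)$. The probability that this event fails and $|V_a(\omega)\cap V_a(\omega')|<(v/4k)^2n$ is at most
\[
(v/4k)^2n\cdot(vn)^{-2}\cdot4kn=1/(4k).
\]
So with probability at least $1/2$, all $l$ intersections have size at least $(v/4k)^2n$.

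With probability at least $3/4$, the observed $\mathbf i$ has marginal probability at least $n^{-l}/4$. For such $\mathbf i$, the conditional law of $\omega'$ is at most $4v^{-l}$ times the law of $\omega$. If $p^*$ is the largest probability in the statement over all $\omega_0$, it follows that $1/4\le4v^{-k}p^*$.
\end{proof}

\begin{lemma}\label{lem:volume}
Let $G$ be any graph, $m\ge0$ an integer, $\eta\in(0,1]$ and $\sigma\in[s,1]$. If $u\le(m+1-2\theta-\eta)N$, then
\[
\int\Phi_{G,u,\sigma}\le k^{4k}e^{2k/\eta}(2/\sigma)^{mk}.
\]
\end{lemma}

\begin{proof}
The set $\{B:T_G(B)\le u\}$ is invariant under permutations, so it suffices to bound the integral of $\max f_{B,\sigma}$ over this set. In one dimension, the supremum of Laplace densities whose centers range over an interval of length $2h$ has integral $1+h/\sigma$. A coordinate that is free in $[0,1]$ thus contributes at most $2/\sigma$. This settles the case $m\ge k$.

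Let $m<k$. For each $B$ in the set, fix $X$ and $z$ that witness $\fit(B,X)\le r$, with $|X|\le(m+1-\theta-\eta)N$. Put $V_a(B)=z^{-1}(a)\setminus X$. Any $m+1$ of these sets have total size at least $\eta N$. Hence there is a set $I(B)$ of $k-m$ labels $a$ with $|V_a(B)|\ge vn$, where $v=\eta/k^2$.

Fix one of the at most $2^k$ values $I$ of $I(B)$, and let $\mathcal V$ be the integral of $\max f_{B,\sigma}$ over the matrices with that value. Weight each such $B$ by the integral of $f_{B,\sigma}$ over the region where it attains the maximum, breaking ties in a fixed order. The weights sum to $\mathcal V$. By Lemma~\ref{lem:overlap} there is a matrix $B^0$ such that the matrices with $|V_a(B)\cap V_a(B^0)|\ge(v/4k)^2n$ for all $a\in I$ have total weight at least $v^k\mathcal V/16$. For these matrices, \eqref{eq:pair} gives
\[
|B_{aa'}-B^0_{aa'}|\le(4k/v)^2\sqrt{4r^2+1/n}\le48k^6r/\eta^2\le\sigma/(k\eta)^2\qquad(a,a'\in I).
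\]
At most $mk$ other coordinates remain. Therefore
\[
v^k\mathcal V/16\le\big(1+(k\eta)^{-2}\big)^{k^2}(2/\sigma)^{mk}\le e^{k/\eta}(2/\sigma)^{mk},
\]
where we used $\log(1+y^2)\le y$ for $y\geq0$. To finish, note that $v^{-k}\le k^{2k}e^{k/\eta}$ and $16\cdot2^k\le k^{2k}$.
\end{proof}

\paragraph{Construction of the Algorithm}
The algorithm draws a noisy version $t$ of $T_G$, and blurs a fitting matrix at a scale that grows with $t$. Set
\[
\eps'=\eps-\frac{204}N,\qquad g(t)=\tanh(\eps'/2)\,e^{-\eps'|t|},\qquad\sigma_t=s\exp\Big(\frac49\eps't_+\Big)\qquad(t\in\mathbb Z).
\]
By \eqref{eq:blarge}, $\eps'\ge\eps/2$, and $g$ is a probability mass function. Let $\mathcal T=\{t:\sigma_t<1\}$, $u_0=\lceil0.47N\rceil$ and $w=\lceil0.01N\rceil$. Then $u_0+w\le0.49N$.

If $T_G\le u_0$, let $\bar\varphi_{G,\sigma}$ be the probability density proportional to $\sum_{u=u_0}^{u_0+w-1}\Phi_{G,u,\sigma}$. By \eqref{eq:unique},
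\begin{equation}\label{eq:peak}
\bar\varphi_{G,\sigma}\le2\varphi_{B,\sigma}\qquad\text{whenever }T_G(B)\le u_0\text{ and }\sigma\ge s.
\end{equation}
For $t\in\mathcal T$, define
\begin{align*}
Q_G(t,Y)&=g(t-T_G)\,\bar\varphi_{G,\sigma_t}(Y)\qquad(\text{when }T_G\le u_0),\\
L_G(t,Y)&=2\max_{B\in\B}\Big[\min\big\{g(t-T_G),\ g\big(t-\max\{T_G(B),u_0\}\big)\big\}\,\varphi_{B,\sigma_t}(Y)\Big].
\end{align*}
Put $F_G=\max\{Q_G,L_G\}$ if $T_G\le u_0$, and $F_G=L_G$ if $T_G\ge u_0$. By \eqref{eq:peak} the two definitions agree when $T_G=u_0$. Add one more outcome $\bot$, with weight $F_G(\bot)=\sum_{t\notin\mathcal T}g(t-T_G)$. Let $Z_G$ be the total mass of $F_G$.

\textsc{Localize} samples from $F_G/Z_G$. On the outcome $(t,Y)$ it returns $Y$ with its entries clipped to $[0,1]$. On $\bot$ it returns $0$. Below, integrals of functions of $(t,Y)$ include the sum over $t\in\mathcal T$.

\begin{lemma}\label{lem:mass}
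Let $L_G^{\rm far}$ be defined like $L_G$, with the maximum restricted to $T_G(B)>0.98N$. For every graph $G$,
\[
\int L_G\le1/b\qquad\text{and}\qquad\int L_G^{\rm far}\le2\Delta .
\]
\end{lemma}

\begin{proof}
Write $y=\max\{T_G(B),u_0\}/N$. The minimum in the definition of $L_G$ is at most $g(0)e^{\eps't}e^{-\eps'Ny}$. We group the matrices $B$ by the value of $y$. The hypothesis $\theta x\ge200$ gives $e^{2k/\theta}\le e^{b/100}$.

\emph{The range $y>1-3\theta$.} Put $q_t=(2/\sigma_t)^ke^{-\eps'N}$. Since $s\ge k^{C_0}e^{3\theta x}\sqrt\Delta$ and $e^{-b}=\Delta^{(k+2)/2}$,
\[
q_t\le q_0\le2^ke^{204}k^{-C_0k}e^{-3\theta b}\Delta\le\tfrac12 .
\]
For each $m\ge1$, apply Lemma~\ref{lem:volume} with $\eta=1/4$ to the group $y\in(m-3\theta,m+\frac12]$. Apply it with $\eta=\theta$ to the group $y\in(m+\frac12,m+1-3\theta]$. In the second group the factor $e^{b/100}$ is absorbed by $e^{-\eps'N/2}$. For given $t$, the two groups contribute at most $g(0)e^{\eps't}k^{Ck}e^{3\theta b}q_t^m$. Since $k\ge3$, we have $q_t\le q_0e^{-4\eps't_+/3}$. Also $g(0)\le\eps'$. So the sum over $m$ and $t$ is at most
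\[
k^{Ck}e^{3\theta b}q_0\le k^{-k}\Delta .
\]

\emph{The range $y\le1-3\theta$.} Apply Lemma~\ref{lem:volume} with $m=0$ and $\eta=\theta$. Using $k\ge3$ again,
\[
\sum_{t\in\mathcal T}g(0)e^{\eps't}\le s^{-9/4}\le e^{9b/(4(k+2))}\le e^{0.45b}.
\]
Always $y\ge0.47$. So this range contributes at most $k^{Ck}e^{(0.01+0.45-0.47)b}\le e^{-b/200}$ to $\int L_G$, by \eqref{eq:blarge}. It contributes at most $k^{Ck}e^{(0.46-0.98)b}\le e^{-b/2}\le\Delta$ to $\int L_G^{\rm far}$.

Finally, $b\Delta\le k+2$. Hence $k^{-k}\Delta+e^{-b/200}\le1/b$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loc}]
\emph{Privacy.} Let $G,G'$ be adjacent. The quantities $L_G$ and $F_G(\bot)$ change by a factor of at most $e^{\eps'}$. Put $\eps''=\eps'+2/w\le\eps-4/N$. Either $T_G,T_{G'}\le u_0$, or $T_G,T_{G'}\ge u_0$.

In the first case, $\Phi_{G',u,\sigma}\le\Phi_{G,u+1,\sigma}$ for all $u$, and $\Phi_{G,u_0+w,\sigma}\le2\Phi_{G,u_0,\sigma}$ by \eqref{eq:unique}. So the sum that defines $\bar\varphi$ changes by a factor of at most $1+1/w$, and $\bar\varphi$ by a factor of at most $(1+1/w)^2$. Hence $Q_G$ and $F_G$ change by a factor of at most $e^{\eps''}$. Moreover,
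\[
Z_G=1+\int L_G-\int\min\{Q_G,L_G\}.
\]
In the second case, $F_G$ changes by a factor of at most $e^{\eps'}$, and
\[
Z_G=1+\int L_G-\sum_{t\in\mathcal T}g(t-T_G).
\]
The last sum is at most $\int L_G$, as one sees by taking $B$ with $T_G(B)=T_G$.

In both cases $Z_G\ge1$. Also, $Z_G-1$ is the difference of two terms that lie in $[0,1/b]$ and change by a factor of at most $e^{\eps''}$. Therefore
\[
|\log Z_G-\log Z_{G'}|\le2(e^{\eps''}-1)/b\le4\eps/b=4/N .
\]
The total privacy loss is at most $\eps''+4/N\le\eps$.

\emph{Accuracy.} We have $T_G(B^1)=0$. By \eqref{eq:unique} and \eqref{eq:peak},
\[
F_G(t,Y)\le4g(t)\varphi_{B^1,\sigma_t}(Y)+L_G^{\rm far}(t,Y).
\]
Since $Z_G\ge1$ and $d\le1$, the second term contributes at most $2\Delta\le2\bar r^2$ to the expectation. Under $\varphi_{B^1,\sigma}$, we have $\E d^{17/8}\le Ck^2\sigma^{17/8}$. On the outcome $\bot$ we use $d\le1\le\sigma_t$ for $t\notin\mathcal T$. So the integral of $d^{17/8}$ over the first term and $\bot$ is at most
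\[
Ck^2\sum_{t\in\mathbb Z}g(t)\sigma_t^{17/8}=Ck^2s^{17/8}\sum_{t\in\mathbb Z}g(t)e^{17\eps't_+/18}\le Ck^2s^{17/8}.
\]
When $d>k^{C_*}\bar r=k^{16C_0+16}s$, we have $d^2\le k^{-2C_0-2}s^{-1/8}d^{17/8}$. These outcomes therefore contribute at most $Ck^{-2C_0}s^2=C\bar r^2$.
\end{proof}

\section{Proof of Proposition \ref{prop:ref}}\label{sec:refine}

\paragraph{Definitions and Notation}
Let $\gamma=2^{-12}$. For $0\le j\le J$, let $t_j=\gamma^{j-J}t$ and $m_j=11t_j/N$. Then $m_0\ge k$. Since $t\ge N/40$, we have $J\le\min\{k,C\log k\}$.

Call $(U,S)$ \emph{$j$-admissible for $X$} if $U\subseteq S\subseteq X^c$ and $|U^c|\le5t_j$. Define the hereditary loss
\[
\ell_j(B,X)=\min_{z:[n]\to[k]}\ \max_{(U,S)\ j\text{-admissible for }X}\|B_z-\hat P^{U,S}\|_{U,S},
\]
where an empty maximum is $0$. For odd $q$, let $\mathcal R_q(B)$ be the set of symmetric matrices $M$ of the form
\[
M_{ab}=\operatorname*{median}_{1\le l\le q}B_{\alpha_l(a)\beta_l(b)}\quad(a\le b),\qquad\text{with }\alpha_l,\beta_l:[k]\to[k].
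\]
It has at most $k^{2qk}$ elements. From now on $q$ is the least odd integer above $16\log k$.

\paragraph{Construction of the Algorithm}
In round $j=1,\dots,J$, run Lemma~\ref{lem:select} on a set $\F_j$, with loss $\ell_j$, parameters $t_j$ and $\zeta$, and budget $\eps_j=\frac\eps6(\frac1J+\frac t{t_j})$. Call the output $(B^j,r_j)$. The set $\F_1$ consists of all symmetric matrices over $\Sigma$. The set $\F_{j+1}$ consists of those that agree with a member of $\mathcal R_q(B^j)$ outside at most $m_j$ rows and the corresponding columns.

Next, let $\F_*$ consist of the matrices
\[
\big(M^{\max\{h(a),h(b)\}}_{ab}\big)_{a,b},\qquad\text{with }h:[k]\to[J]\text{ and }M^j\in\mathcal R_1(B^j)\text{ for each }j.
\]
Run Lemma~\ref{lem:select} on $\F_*$, with loss $\fit$, parameters $t$ and $\zeta$, and budget $\eps/2$. Return the selected matrix $\tilde B$.

The budgets sum to at most $\eps$, so the algorithm is $\eps$-node-DP by composition. The hypotheses of the proposition give
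\begin{equation}\label{eq:entropy}
\log|\F_j|\le m_{j-1}k\log|\Sigma|+Ck\log^2k\le\frac{\eps_jt_j}4,\qquad\log|\F_*|\le Ck\log^2k\le\frac{\eps t}8 .
\end{equation}

\paragraph{Key Lemmata}
Assume that $G$ is $\tau$-regular for $(B^*,z^*)$, and put
\[
\nu_j=\min_{|X|\le t_j}\ \max_{(U,S)\ j\text{-admissible for }X}\|B^*_{z^*}-\hat P^{U,S}\|_{U,S},\qquad e_j=r_j+\nu_j .
\]

\begin{lemma}\label{lem:chain}
$\sum_{j=1}^J\nu_j^2\le\tau^2$.
\end{lemma}

\begin{proof}
Start from $U_{J+1}=[n]$ and go downwards. Given $U_{j+1}$ with $|U_{j+1}^c|\le t_j$, let $(U_j,S_j)$ attain the maximum for $X=U_{j+1}^c$. Its value is at least $\nu_j$, and $|U_j^c|\le5t_j\le t_{j-1}$. Apply \eqref{eq:regular} to $\emptyset\subseteq U_1\subseteq S_1\subseteq\dots\subseteq U_J\subseteq S_J\subseteq[n]$. This chain has $2J+1\le k^2$ steps.
\end{proof}

\begin{lemma}\label{lem:rows}
Suppose $\ell_j(B^j,3t_j)\le r_j$. There are a set $I_j\subseteq[k]$ with $|I_j^c|\le m_j$, a random $M^j\in\mathcal R_1(B^j)$ and a fixed $\bar M^j\in\mathcal R_q(B^j)$, such that for all $a\in I_j$,
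\[
\frac1k\sum_{b\in I_j}\E(M^j_{ab}-B^*_{ab})^2\le\frac{4ne_j^2}{t_j},\qquad\frac1k\sum_{b\in I_j}(\bar M^j_{ab}-B^*_{ab})^2\le\frac{16ne_j^2}{t_j}.
\]
\end{lemma}

\begin{proof}
Let $X$ and $z$ witness the hypothesis, and let $X^*$ attain $\nu_j$. Put $S=(X\cup X^*)^c$ and $\Xi=B^j_z-B^*_{z^*}$. For $i\in S$, let $w_i=\frac1n\sum_{i'\in S\setminus\{i\}}\Xi_{ii'}^2$. Obtain $U$ from $S$ by removing the $t_j$ vertices with the largest $w_i$, or all vertices if there are fewer. Then $(U,S)$ is $j$-admissible for both $X$ and $X^*$, so $\|\Xi\|_{U,S}\le e_j$. It follows that $w_i\le ne_j^2/t_j$ for every $i\in U$.

Let $V_a$ be the set of vertices of $U$ with label $a$ under $z^*$, and let $I_j=\{a:|V_a|\ge N/2\}$. Every other class has lost at least $0.499N$ vertices, and $|U^c|\le5t_j$. So $|I_j^c|\le m_j$. For $a,b\in I_j$, let $\omega_{ab}$ be the average of $\Xi_{ii'}^2$ over distinct $i\in V_a$ and $i'\in V_b$. There are at least $|V_a|N/4$ such pairs. Hence
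\[
\frac1k\sum_{b\in I_j}\omega_{ab}\le\frac4{|V_a|}\sum_{i\in V_a}w_i\le\frac{4ne_j^2}{t_j}.
\]

Independently for each $a\in I_j$, draw a uniform ordered pair $(i_a,i_a')$ of distinct vertices of $V_a$. Set $\alpha(a)=z(i_a)$ and $\beta(a)=z(i'_a)$, and extend both maps arbitrarily. The resulting $M^j\in\mathcal R_1(B^j)$ satisfies $\E(M^j_{ab}-B^*_{ab})^2=\omega_{ab}$ for $a,b\in I_j$. This proves the first bound.

Each squared error exceeds $4\omega_{ab}$ with probability at most $1/4$. For the entrywise median of $q$ independent copies, Hoeffding's inequality lowers this probability to $e^{-q/8}<k^{-2}$. So some median has squared error at most $4\omega_{ab}$ for all $a,b\in I_j$. Take it as $\bar M^j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ref}]
Suppose first that every selection succeeds. Since $B^*\in\F_1$, we have $e_1\le\zeta+3\nu_1$.

For $j<J$, let $B'$ equal $\bar M^j$ on $I_j\times I_j$ and $B^*$ elsewhere. Then $B'\in\F_{j+1}$, and every row of $B'-B^*$ has mean square at most $16ne_j^2/t_j$. The norm of a $(j+1)$-admissible pair involves at most $5t_{j+1}$ rows and the corresponding columns. Each class of $z^*$ has size at most $1.001N$. So for every such pair,
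\[
\|B'_{z^*}-B^*_{z^*}\|_{U,S}^2\le\frac{10t_{j+1}}n\cdot1.001\cdot\frac{16ne_j^2}{t_j}\le161\gamma e_j^2\le\frac{e_j^2}{16}.
\]
Thus $\ell_{j+1}(B',t_{j+1})\le\nu_{j+1}+e_j/4$, and
\[
e_{j+1}\le\zeta+3\nu_{j+1}+e_j/2 .
\]
Taking Euclidean norms in $j$ and using Lemma~\ref{lem:chain}, we get $\sum_je_j^2\le C(\tau^2+J\zeta^2)$.

We now find a good member of $\F_*$. For $a\in I_J$, let $h(a)$ be the least $j$ with $a\in I_j\cap\dots\cap I_J$. At most $m_{j-1}$ of these labels have $h(a)=j$. For $a\notin I_J$, set $h(a)=J$. There are at most $11t/N$ labels outside $I_J$, and so none if $t\le N/20$. If $a,b\in I_J$ and $h(b)\le h(a)=j$, then $a,b\in I_j$. Hence the matrix $M\in\F_*$ built from $h$ and the random matrices of Lemma~\ref{lem:rows} satisfies
\[
\E\|M-B^*\|^2\le\frac2k\sum_jm_{j-1}\frac{4ne_j^2}{t_j}+\frac{22t}n\one\{t>N/20\}\le C\tau_1^2 .
\]
So some $M\in\F_*$ has $\fit(M,\emptyset)\le C\tau_1$, and the last selection gives $\fit(\tilde B,X)\le C\tau_1$ for a set with $|X|\le3t$. Comparing with $\hat P^{\emptyset,X^c}$, we find a balanced $z$ with $\|\tilde B_z-B^*_{z^*}\|_{X^c}\le C\tau_1$. Lemma~\ref{lem:rigid} gives $\delta_2(\tilde B,B^*)\le C\tau_1$.

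These bounds also show that each selection has $r^*\le C\tau_1$, provided the earlier ones succeeded. We have $\eps_jt_j\ge\eps t/6$. By \eqref{eq:entropy}, the total failure probability is at most $C(J+1)(\tau_1/\zeta)e^{-\eps t/24}\le(\tau_1/\zeta)e^{-c\eps t}$.
\end{proof}

\section{Proofs of the Upper Bounds}

\begin{lemma}\label{lem:alg}
Let $x\ge2C_1\log^2k$ and $\theta x\ge400$. Then Algorithm 1 is $\eps$-node-DP. If $G$ is $\tau$-regular for $(B^\circ,z^*)$ and some $B^1\in\B$ has $\fit(B^1,\theta N)\le r$, then its output satisfies
\[
\E\,\delta_2(\hat B,B^\circ)^2\le C\big(\tau^2+r^2+k^{C\log k}e^{6\theta x}\Delta\big).
\]
\end{lemma}

\begin{proof}
We have $\eps-\eps_2\ge\eps/2$ and $|\Sigma|\le k^2(2K+3)$. So both propositions apply when $C_1$ is large, and privacy follows by composition. Also $\bar r^2\le2r^2+k^{C\log k}e^{6\theta x}\Delta$. By Lemma~\ref{lem:rigid}, $\|B^\circ-B^1_\pi\|\le C(\tau+r)$ for some $\pi$. It therefore suffices to show that $\E\,\delta_2(\hat B,B^1)^2\le C(\tau+\bar r)^2$.

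Let $d$ be as in Proposition~\ref{prop:loc}. The last step of the algorithm ensures that $\delta_2(\hat B,B^1)\le d+2K\bar r$. So the event $d>K\bar r$ contributes at most $C\bar r^2$.

Suppose $d\le K\bar r$. Every entry of $B^1$ is then within $\bar r$ of $\Sigma$. Round each entry of $B^\circ$ to a nearest point of $\Sigma$, and call the result $B^*$. Then $\|B^*-B^\circ\|\le C(\tau+\bar r)$, so $G$ is $C(\tau+\bar r)$-regular for $(B^*,z^*)$. If \textsc{Refine} succeeds, then $\delta_2(\tilde B,B^1)\le C(\tau+\bar r)$. The last step cannot make this worse: if it rejects $\tilde B$, then $\delta_2(\tilde B,B^1)>K\bar r\ge\delta_2(Y,B^1)$. A failure of \textsc{Refine} contributes at most
\[
9K^2\bar r^2\cdot\frac{Ck(\tau+\bar r)}{\bar r}\,e^{-cC_1k\log^2k}\le C\bar r(\tau+\bar r).\qedhere
\]
\end{proof}

\paragraph{Two Reductions}
In Theorems \ref{thm:oracle} and \ref{thm:upper}, the privacy term falls below $\Lambda^2/n\le\Lambda/(\rho n)$ once $x\ge C(\log n+\log^2k)$. By decreasing $\eps$, we may assume that $x\le C(\log n+\log^2k)$. When $n\ge Ck^3$ with a larger constant, this also gives $\eps\le1$.

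Every value of $\theta$ used below is then at least $c\min\{1,\log^2k/\log n\}$. Let $z^\xi(i)=\lceil k\xi_i\rceil$. By Hoeffding's inequality and a union bound,
\begin{equation}\label{eq:balanced}
\Pr(z^\xi\text{ is not balanced})\le2^ke^{-2\theta^2n/k^2}\le1/n\qquad\text{if }n\ge Ck^3 .
\end{equation}
To check the second inequality, consider two cases. If $\log n\le\log^2k$, then $\theta\ge c$ and $\log n\le k$. Otherwise $k\le e^{\sqrt{\log n}}$, and $\theta^2n/k^2\ge\sqrt n$ for large $n$. The constant in $n\ge Ck^3$ is chosen last.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The output $0$ has error at most $\Lambda^2$, so we may assume $x\ge C\log^2k$. Let $B^\circ\in\B$ be a rounding of $B/\Lambda$. By \eqref{eq:balanced} and Lemma~\ref{lem:regular}, with probability $1-O(1/n)$ the graph is $\tau$-regular for $(B^\circ,z^\xi)$, where $\tau^2=C\log k/(\mu n)$. Run Algorithm 1 with $\theta=400\log^2k/x$ and $r=\tau$. Apply Lemma~\ref{lem:alg} with $B^1=B^\circ$, and multiply by $\Lambda^2$.
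\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
By scaling we may assume $\Lambda=1$, so that $P=H$. We may also assume $x\ge C$, since the claim is otherwise trivial.

\emph{A regular pair.} Choose $B^\circ\in\B$ with $\delta_2(B^\circ,W)\le\eps_k^{(O)}(W)+1/n$. By Lemma~\ref{lem:round}, there is an equipartition $z^*$, depending only on the $\xi_i$, with
\[
\|P-B^\circ_{z^*}\|\le4\big(\eps_n(W)+\delta_2(B^\circ,W)\big).
\]
If $n\ge Ck^3$, we proceed differently. Rearrange $W$ so that $\|W-B^\circ\|_2\le\delta_2(B^\circ,W)+1/n$, and take $z^*=z^\xi$. Then $\E\|P-B^\circ_{z^*}\|_{[n]}^2\le\|W-B^\circ\|_2^2$, and \eqref{eq:balanced} applies.

In both cases, Lemma~\ref{lem:regular} shows that with probability $1-O(1/n)$ the graph is $\tau$-regular for $(B^\circ,z^*)$. Here $\tau$ is random, and $\E\tau^2$ is bounded by the first three terms of the theorem. We may take $\tau\le1$. It remains to give, for each term in the definition of $\psi$, an algorithm whose error on such a graph is of order $\tau^2$ plus that term. We then run the one with the smaller term.

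\emph{The first term.} Let $\eps_1=\eps/(1+C_2/\sqrt k)$ for a large constant $C_2$, and let $x_1,\Delta_1$ be the corresponding values of $x,\Delta$. We may assume $x_1\ge C\log^2k$, since the term otherwise exceeds one. Put
\[
\theta=\frac{400\log^2k}{x_1}+\frac{10^{-4}}{\sqrt k}.
\]
Choose $r$ by Lemma~\ref{lem:select} on a one-element set. Use the loss $\min_{B\in\B}\fit(B,X)$, the parameters $t=\theta N/3$ and $\zeta=n^{-1/2}+\sqrt{\Delta_1}$, and the budget $\eps-\eps_1=C_2\eps_1/\sqrt k$. For large $C_2$, the failure probability is at most $4\Delta_1^{-1/2}e^{-3x_1}\le4\Delta_1$. On success, $r\le\zeta+2\tau$, and some $B^1\in\B$ has $\fit(B^1,\theta N)\le r$.

Now run Algorithm 1 with budget $\eps_1$. By Lemma~\ref{lem:alg}, the error is at most $C\tau^2$ plus
\[
k^{C\log k}\exp\Big(-x_1\Big(\frac{2k}{k+2}-\frac{6\cdot10^{-4}}{\sqrt k}\Big)\Big)\le k^{C\log k}\exp\Big(-\frac{2x}{1+C/\sqrt k}\Big).
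\]

\emph{The second term.} If $x\ge C_3\log^2k$ for a large constant $C_3$, the first term is the smaller one. Otherwise let $\zeta=e^{-c_1\sqrt x}$, where $c_1$ is small enough that $\zeta\ge k^{-1/2}$. Let $\Sigma$ be the set of all multiples of $\zeta$ in $[0,1]$. Run \textsc{Refine}$(\Sigma,\zeta,\lceil\zeta n\rceil)$ alone, with $\theta=10^{-3}$ and budget $\eps$.

Both $J$ and $\log|\Sigma|$ are at most $1+c_1\sqrt x$, and $\eps t\ge xk^{3/2}$. So Proposition~\ref{prop:ref} applies when $c_1$ is small and $x\ge C$. Rounding $B^\circ$ to $\Sigma$ adds at most $2\zeta$ to $\tau$. The mean squared error is at most $C(\tau^2+J\zeta^2+\zeta+\zeta^{-1}e^{-cx})\le C(\tau^2+\zeta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rho}]
Let $\ell(X)$ be the number of edges of $G[X^c]$ divided by $\binom n2$, and let $t=n/(100\Lambda)$. By Bernstein's inequality for U-statistics~\cite{Hoe}, the off-diagonal average of $H$ lies in $[\frac34,\frac54]$, except with probability $2e^{-cn/\Lambda}$. Given the $\xi_i$, a set of at most $3t$ vertices meets at most $0.06\rho\binom n2$ edges in expectation. Apply Chernoff's bound and a union bound over sets. Except with further probability $2^{n+1}e^{-c\rho n^2}$,
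\[
\rho/4\le\ell(3t)\le\ell(\emptyset)\le2\rho .
\]
Run Lemma~\ref{lem:select} with this loss, $\zeta=1/n$ and budget $\eps_0$. With total probability $1-O(n^{-4})$ it returns $r\in[\rho/4,4\rho]$. Then $\rho'=\min\{4r,1/\Lambda\}$ is one of at most five fixed numbers in $[\rho,16\rho]$.

Run the algorithm of Theorem~\ref{thm:oracle} with density $\rho'$ and budget $\eps-\eps_0$, and let $Q=\rho'\hat B$. For each of the five values, apply the theorem to the graphon $\rho W/\rho'\le\Lambda$, and add the five bounds. The exceptional event contributes $O(n^{-2})$, because $\delta_2(Q/\rho,W)\le1/\rho\le n$. This proves the first claim.

For the second, let $\hat\rho$ be the mean entry of $Q$, and let $\hat W=\min\{Q/\hat\rho,\Lambda\}$, or $0$ if $\hat\rho=0$. Put $\delta=\delta_2(Q/\rho,W)$, so that $|\hat\rho/\rho-1|\le\delta$. If $\delta\le1/2$, then $\delta_2(\hat W,W)\le2\delta+2\Lambda\delta$. Otherwise $\delta_2(\hat W,W)\le\Lambda\le2\Lambda\delta$.
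\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

By scaling, take $\Lambda=1$ and density $\mu$. We prove the two terms separately. If $\eps>1$, then $\Delta\le e^{-n^{1/3}}\le C/n$, so the private term is dominated by the nonprivate one. Hence the following two lemmata suffice.

The first is a packing argument~\cite{HT}. It weighs resolution against the chance of a large error, as in the analysis of the staircase mechanism by Geng and Viswanath~\cite{GV}.

\begin{lemma}
If $\eps\le1$, then $R_k\ge ck^{-4}\Delta$.
\end{lemma}

\begin{proof}
Suppose an $\eps$-node-DP algorithm has worst-case risk at most $R>0$. Put $M=\lfloor1/(4k^2\sqrt R)\rfloor$. If $M<4$ we are done. So assume $M\ge4$, which gives $M\ge1/(8k^2\sqrt R)$.

For $u\in[M]^k$, let
\[
B^u_{1a}=B^u_{a1}=\frac{a-1}k+\frac{u_a}{kM}\qquad(a\in[k]),
\]
and let all other entries be zero. The entries are in the same order for every $u$. The monotone coupling of two distributions on the line minimizes the mean squared difference. Applied to the values of the two graphons, this gives
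\[
\delta_2(B^u,B^{u'})\ge\frac{\max_a|u_a-u_a'|}{k^2M}.
\]
So the open $\delta_2$-balls $E_u$ of radius $1/(2k^2M)$ around the $B^u$ are disjoint.

With probability at least $1/2$, the first block has at most $\lceil N\rceil$ vertices. Let $\nu_u$ be the law of the output under $B^u$, conditioned on this event. Its risk is at most $2R$. By Markov's inequality, $\nu_u(E_u)\ge1-8Rk^4M^2\ge1/2$. The graphs for different $u$ can be coupled to agree outside the first block. Hence $\nu_{u'}(E_u)\ge\frac12e^{-\eps N-1}$ for all $u,u'$.

Take $u'=(1,\dots,1)$. At least $M^k/2$ indices have $u_1>M/2$, and their balls lie at distance at least $1/(4k^2)$ from $B^{u'}$. Therefore
\[
2R\ge\frac1{16k^4}\cdot\frac{M^k}4e^{-\eps N-1}\ge(8k^2)^{-(k+2)}R^{-k/2}e^{-\eps N-1}.
\]
Solving for $R$ gives $R\ge ck^{-4}e^{-2\eps N/(k+2)}$.
\end{proof}

McMillan and Smith~\cite{MS} derive a bound like the next one, with $\log\min\{k,\mu n+2\}$ in place of $\log k$, for blocks of arbitrary weight. We give a direct proof for equal weights. It uses the second moment method as in~\cite{BMNN}.

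\begin{lemma}
If $n\ge k^2$, every estimator has worst-case risk at least $c\min\{1,\log k/(\mu n)\}$.
\end{lemma}

\begin{proof}
Let $U$ be a symmetric matrix of order $\lfloor k/2\rfloor$, with independent uniform entries in $[-1,1]$ on and above the diagonal. There are $D\ge k^2/9$ such entries. Let $\Gamma=\left(\begin{smallmatrix}U&-U\\-U&U\end{smallmatrix}\right)$, padded with a zero row and column if $k$ is odd. The rows of $\Gamma$ sum to zero. Use the prior $B=\frac12(1+\alpha\Gamma)$, entrywise, where $\alpha^2=c_2\min\{1,\log k/(\mu n)\}$ and $c_2$ is small.

Fix a graphon $\hat W$. By Lemma~\ref{lem:round}, any two matrices within $\delta_2$ distance $\eta\alpha$ of $\hat W$ are within $8\eta\alpha$ of each other in the norm $\|\cdot\|$, after a permutation. This confines $U$ to $k!\le e^{9D}$ Euclidean balls of radius $16k\eta\le48\eta\sqrt D$. Comparing volumes,
\begin{equation}\label{eq:ball}
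\Pr\big(\delta_2(B,\hat W)\le\eta\alpha\big)\le(C\eta)^D .
\end{equation}

With probability at least $8/9$ we have $\|\Gamma\|_{\rm op}\le C\sqrt k$, by the standard bound for matrices with independent bounded centered entries~\cite[Section 4.4]{Ver}. Fix such a $\Gamma$. Call a labeling \emph{tame} if all its classes have size at most $4N$. By Chebyshev's inequality, a uniform labeling is tame with probability at least $8/9$. Let $\mathcal L_z$ be the likelihood ratio of the graph with labels $z$ against $G(n,p)$, where $p=\mu/2$. Write $\E_0$ for expectation under $G(n,p)$.

Take tame $z,z'$. Let $O$ be the empirical law of the pairs $(z(i),z'(i))$, and let $\mathrm{KL}$ be its relative entropy with respect to the uniform law on $[k]^2$. The function $(y\log y-y+1)/(y-1)^2$ is decreasing, and $k^2O_{ab}\le4k$. Hence $\mathrm{KL}\ge ck\log k\sum_{a,b}(O_{ab}-k^{-2})^2$. Since the rows of $\Gamma$ sum to zero,
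\begin{align*}
\E_0\mathcal L_z\mathcal L_{z'}&=\prod_{i<j}\Big(1+\frac{p\alpha^2}{1-p}(\Gamma_z)_{ij}(\Gamma_{z'})_{ij}\Big)\\
&\le\exp\Big(\frac{\mu\alpha^2}2\Big(n+n^2\|\Gamma\|_{\rm op}^2\sum_{a,b}(O_{ab}-k^{-2})^2\Big)\Big)\le k\,e^{n\,\mathrm{KL}/2}.
\end{align*}
Agrawal~\cite[Theorem I.3]{Agr} proves that the relative entropy of the empirical law of $n$ independent samples, with respect to their common law on $m$ points, satisfies $\E e^{\lambda n\mathrm{KL}}\le(1-\lambda)^{-(m-1)}$ for $0\le\lambda<1$. So $\mathcal L=\E_z[\mathcal L_z\one\{z\text{ tame}\}]$ satisfies $\E_0\mathcal L^2\le k2^{k^2}$.

Under $G(n,p)$ the output of an estimator is independent of $B$. By the Cauchy--Schwarz inequality and \eqref{eq:ball}, under the prior the output is within $\eta\alpha$ of $B$ with probability at most
\[
\frac29+\big(k2^{k^2}(C\eta)^D\big)^{1/2}.
\]
This is at most $1/2$ for a small absolute constant $\eta$. The risk is then at least $\eta^2\alpha^2/2$.
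\end{proof}

\end{document}
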